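\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\Exp}{\mathop{\mathrm{Exp}}\nolimits}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Competitive on-line learning\\ through a link function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Vovk, a decision maker facing $N$ binary observations can keep his regret to any decision rule within $O((\|f\|+1)\sqrt N)$. Here $f$ is the rule's exposure, the difference between its two possible losses, and the norm is taken in a reproducing kernel Hilbert space. We ask which other coordinates on the decision space can replace the exposure: does the bound survive if the exposure is $\phi(f)$, for a Lipschitz link $\phi$? We find the exact order of the minimax regret for every link that is locally convex or concave up to a quadratic term. Let $\omega$ be the modulus of continuity of the derivative of such a link. For the absolute loss the bound survives if and only if $\int_0^1\omega^2(s)\D s/s<\infty$. For the square and log losses it survives if and only if $\omega(s)=O(\ln^{-1/2}(1/s))$. For an arbitrary link we determine the minimax regret to within a factor of $\ln\ln N$: it is governed by a quadratic variation of $\phi'$ across scales.
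\end{abstract}

\section{Introduction}

Suppose that a decision maker repeatedly sees a datum, takes a decision, and suffers a loss determined by that decision and a binary observation. To compete with a large class of decision rules he needs a measure of their complexity. Decisions need not be numbers, so a coordinate on the decision space must be chosen before a rule can have a norm. Vovk \cite{vovk} chose the \emph{exposure}: the loss if the observation is $1$ minus the loss if it is $0$. For a wide class of convex games, and any reproducing kernel Hilbert space (RKHS) with a bounded kernel, he obtained regret $O((\|f\|+1)\sqrt N)$ to the rule with exposure $f$.

How much does this depend on the coordinate? In another coordinate the rule represented by $f$ has exposure $\phi\circ f$, for some function $\phi$ which we call the link. The examples in \cite{vovk} use a Sobolev space, where composition with an $L$-Lipschitz link vanishing at zero multiplies the norm by at most $L$. There the coordinate hardly matters. In a general RKHS, however, $\phi\circ f$ need not belong to the space even when $\phi$ is infinitely smooth. Nor need the loss be convex in $f$, so on-line gradient descent \cite{zinkevich} does not apply either.

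The standard tool for such problems is sequential Rademacher complexity. For a ball of fixed radius and any Lipschitz link, the contraction inequality of Rakhlin, Sridharan, and Tewari \cite{rst} gives regret $O(\sqrt N\ln^{3/2}N)$. The entropy bounds of Block, Dagan, and Rakhlin \cite{bdr} improve this to $O(\sqrt N\ln N)$; their logarithm-free contraction inequality requires classes smaller than Hilbert balls. It is now known that logarithmic factors cannot be removed from sequential contraction in general \cite{contraction}, and Doron-Arad, Mehalel, and Mossel \cite{dmm} prove that a logarithm of the dimension is unavoidable in realizable regression with ReLU networks. To our knowledge, it has not been asked how the regret depends on the individual link.

We show that each scale at which the link is visibly non-linear contributes to the regret, that the contributions add in squares, and that the game determines which scales count. This yields necessary and sufficient conditions for Vovk's bound to survive, stated as Corollaries \ref{cor:flat} and \ref{cor:curved}.

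The theorems are stated in \S\ref{sec:main} and applied to specific games and links in \S\ref{sec:examples}. After an informal outline (\S\ref{sec:idea}) and some results about Hilbert balls (\S\ref{sec:ball}), we prove them in \S\ref{sec:proof}. The decision strategy is summarized in \S\ref{sec:algorithm}, and \S\ref{sec:further} lists what remains open.

\section{Main results}\label{sec:main}

We use the decision protocol of \cite{vovk}:
\begin{tabbing}
\qquad\=\qquad\=\kill
\>FOR $n=1,2,\dots$:\\
\>\>Reality reveals a datum $x_n\in\mathbf X$.\\
\>\>Decision Maker selects $\gamma_n\in\Gamma$.\\
\>\>Reality reveals $y_n\in\{0,1\}$, and Decision Maker loses $\lambda(y_n,\gamma_n)$.\\
\>END FOR.
\end{tabbing}

\subsection*{Games}

Write $\Exp_\lambda(\gamma):=\lambda(1,\gamma)-\lambda(0,\gamma)$ for the exposure of $\gamma$. An \emph{arc} of the game $(\Gamma,\lambda)$ is a family of decisions $\gamma(e)$, indexed by a compact interval $J$, such that:
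\begin{itemize}
\item $\Exp_\lambda(\gamma(e))=e$;
\item $\beta(e):=\lambda(0,\gamma(e))$ is twice continuously differentiable on $J$, and $p(e):=-\beta'(e)\in(0,1)$;
\item $\gamma(e)$ minimizes, over $\Gamma$, the expected loss when the probability of $1$ is $p(e)$.
\end{itemize}
The arc is \emph{flat} if $\beta''=0$ on $J$ and \emph{curved} if $\beta''>0$ on $J$. On a flat arc all decisions are optimal for the same probability; these are the ties for which \cite{vovk} introduces the lexicographic square.

Fix a flat or curved arc, and put $\kappa:=\min\beta''/2$ and $\kappa':=\max\beta''/2$. Since $\lambda(y,\gamma(e))=\beta(e)+ye$, Taylor's formula gives, for $e,e+\delta\in J$,
\begin{equation}\label{eq:taylor}
(p(e)-y)\delta-\kappa'\delta^2
\le\lambda(y,\gamma(e))-\lambda(y,\gamma(e+\delta))
\le(p(e)-y)\delta-\kappa\delta^2 .
\end{equation}

\subsection*{Links}

A \emph{link} is a non-constant Lipschitz function $\phi:\R\to J$ that is constant on $(-\infty,-1]$ and on $[1,\infty)$. It need not be monotone. We denote its Lipschitz constant by $L$.

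A link is \emph{tame} if every point has a neighborhood on which $\phi(t)+Mt^2$ or $-\phi(t)+Mt^2$ is convex for some $M$. All piecewise $C^2$ links are tame, and a tame link can have arbitrary convex or concave singularities. Put
\[
\omega(s):=\sup_{|t-t'|\le s}|\phi'(t)-\phi'(t')|,\qquad \omega_k:=\omega(2^{-k}),
\]
where $t,t'$ range over the points of differentiability.

For general links we need a finer measure. Define the mixed difference
\[
\Delta(t,a,b):=\phi(t+a+b)-\phi(t+a-b)-\phi(t-a+b)+\phi(t-a-b)
\]
and, for integers $0\le i<l$,
\[
\Omega_{i,l}:=2^{l}\max\left\{|\Delta(t,a,b)| : t\in\R,\ |a|\le2^{-i},\ |b|\le2^{-l}\right\}.
\]
Thus $\Omega_{i,l}$ says how much the slope of $\phi$, measured at scale $2^{-l}$, can change over a distance of order $2^{-i}$. We have
\begin{equation}\label{eq:integral}
\Delta(t,a,b)=\int_{-b}^{b}\bigl(\phi'(t+a+r)-\phi'(t-a+r)\bigr)\D r,
\qquad\text{and so}\quad \Omega_{i,l}\le4\omega_i .
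\end{equation}

\subsection*{The theorems}

All RKHS $\FFF$ on $\mathbf X$ are normalized so that $f(x)=\langle f,\mathbf K_x\rangle$ with $\|\mathbf K_x\|\le1$. A function $f\in\FFF$ represents the decision rule $D_f(x):=\gamma(\phi(f(x)))$, and the regret to it is
\[
F_N(f):=\sum_{n=1}^N\lambda(y_n,\gamma_n)-\sum_{n=1}^N\lambda(y_n,D_f(x_n)).
\]
The \emph{minimax regret} $R_N(U)$ is the infimum of those $r$ for which, in every RKHS, some decision strategy guarantees $F_N(f)\le r$ for all $\|f\|\le U$. The strategy may depend on $N$ and $U$.

We always assume $8\le U\le\sqrt N$; for larger $U$ the minimax regret is of order $N$. The scales that count are $2^{-k}$ with $k_*\le k\le K$, where
\[
K:=\left\lfloor\log_2\frac{\sqrt N}{U}\right\rfloor,
\qquad
k_*:=\begin{cases}0&\text{if the arc is flat}\\ \lceil K/2\rceil&\text{if the arc is curved.}\end{cases}
\]
The letters $c$ and $C$ denote positive constants, not always the same, that depend at most on the arc and the link. The same goes for the constants implicit in $\asymp$.

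\begin{theorem}\label{thm:tame}
For every tame link,
\[
R_N(U)\asymp U\sqrt N\,\Biggl(1+\sum_{k=k_*}^{K}\omega_k^2\Biggr)^{1/2}.
\]
The upper bound holds for all links.
\end{theorem}

Define the \emph{quadratic variation across scales} by
\[
Q:=\max\Biggl(\sum_{j=1}^r\Omega_{k_{j-1},k_j}^2\Biggr)^{1/2},
\]
the maximum being over all $r\ge0$ and all integers $k_*\le k_0<\dots<k_r\le K$.

\begin{theorem}\label{thm:general}
For every link,
\[
cU\sqrt N\,(1+Q)\le R_N(U)\le CU\sqrt N\,\bigl(1+Q\ln(K+2)\bigr).
\]
The upper bound remains true with $\sum_{k_*\le k<K}\Omega_{k,k+1}$ in place of $Q\ln(K+2)$.
\end{theorem}

\begin{remark}
The assumption that $\phi$ is constant outside $[-1,1]$ only serves to put its singularities within reach of the benchmark class. The upper bounds hold, with the same proofs, for every Lipschitz $\phi:\R\to J$. The lower bounds are attained in a single RKHS, that of linear functions on the unit ball of $\ell_2$.
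\end{remark}

\section{Examples}\label{sec:examples}

Call a link \emph{admissible} if Vovk's bound survives it: there is $C$ such that, in every RKHS, some decision strategy guarantees
\[
F_N(f)\le C(\|f\|+1)\sqrt N\qquad\text{for all $N$ and all $f\in\FFF$.}
\]
The two corollaries below are derived at the end of \S\ref{sec:proof}.

\subsection*{The absolute loss game}

Let $\lambda(y,\gamma)=|y-\gamma|$ and $\Gamma=[0,1]$. Then $\gamma(e)=\beta(e)=(1-e)/2$ and $p(e)=1/2$, so the whole game is a flat arc with $J=[-1,1]$.

\begin{corollary}\label{cor:flat}
On a flat arc, a tame link is admissible if and only if
\[
\int_0^1\frac{\omega^2(s)}{s}\D s<\infty .
\]
For an arbitrary link this condition is sufficient, and continuous differentiability is necessary.
\end{corollary}

\subsection*{The square loss and log loss games}

For the square loss $\beta(e)=(1-e)^2/4$, and each compact interval $J\subseteq(-1,1)$ gives a curved arc. For the log loss $\beta(e)=\ln(1+\exp(-e))$, and each compact interval gives a curved arc.

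\begin{corollary}\label{cor:curved}
On a curved arc, a tame link is admissible if and only if
\[
\omega(s)=O\bigl(\ln^{-1/2}(1/s)\bigr)\qquad(s\to0).
\]
For an arbitrary link this condition is sufficient.
\end{corollary}

In particular, in all three games every link with a H\"older continuous derivative is admissible, however non-convex the loss is as a function of $f$.

\subsection*{Some singular links}

We specify the following links near $0$ and take them to be $C^2$ elsewhere. The radius $U$ is fixed and $N\to\infty$.

The link $\phi(t)=|t|\ln^{-\alpha}(1/|t|)$, $\alpha\ge0$, is convex near $0$, and $\omega_k\asymp(k+1)^{-\alpha}$. It has a corner for $\alpha=0$ and is $C^1$ for $\alpha>0$. Theorem \ref{thm:tame} gives the following orders of $R_N(U)$:
\[
\begin{array}{l|ccc}
 & 0\le\alpha<1/2 & \alpha=1/2 & \alpha>1/2\\ \hline
\text{absolute loss}\rule{0pt}{2.6ex} & \sqrt N(\ln N)^{1/2-\alpha} & \sqrt{N\ln\ln N} & \sqrt N\\
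\text{square or log loss} & \sqrt N(\ln N)^{1/2-\alpha} & \sqrt N & \sqrt N
\end{array}
\]

Next let $\phi(t)=tH(\ln(1/|t|))$, where $H$ is bounded and $|H'(x)|+|H''(x)|=O(x^{-1-\alpha})$. Then $\Omega_{k,k+1}=O(k^{-1-\alpha})$. Indeed, on $|t|\le5\cdot2^{-k}$ the link differs from the linear function $tH(k\ln2)$ by $O(2^{-k}k^{-1-\alpha})$, and on $|t|\ge2^{-k}$ we have $\phi''=O(2^kk^{-1-\alpha})$. Two cases are instructive.
\begin{itemize}
\item The odd link $t\ln^{-\alpha}(1/|t|)$ is admissible for every $\alpha>0$, by the last statement of Theorem \ref{thm:general} and Lemma \ref{lem:adapt} below. Its $\omega$ is of the same order as that of the even link in the table. So tameness cannot be dropped from Theorem \ref{thm:tame}.
\item The link $t\sin\ln\ln(1/|t|)$ has $\sum_k\Omega_{k,k+1}^2<\infty$, but it is not $C^1$ and hence not admissible for the absolute loss. So the definition of $Q$ cannot be restricted to consecutive scales.
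\end{itemize}

\section{Idea of the proofs}\label{sec:idea}

This section is informal and is not used later.

\subsection*{Spending the same norm many times}

The usual lower bound takes $d$ orthogonal data and fits the signs of the coordinates $\pm U/\sqrt d$ of $f$ to random observations. This earns $U\sqrt N$ and leaves no freedom in $f$.

A non-linear link lets Reality be more economical. If $f(x)=t+\eta a+\eta\xi b$ for two signs $\eta$ and $\xi$, then the average of $\phi(f(x))$ over $\eta$ is a constant plus $\xi\Delta(t,a,b)/4$. So Reality can profit from the relative signs $\xi$ within a group of coordinates while their common sign $\eta$ stays undecided. Each group then acts as one larger coordinate, and the construction is repeated at a coarser scale. A phase of $N_j$ rounds earns about $U\Omega_{k_{j-1},k_j}\sqrt{N_j}$, and the best division of the $N$ rounds earns $UQ\sqrt N$. On a curved arc, deviations of size $s$ cost $s^2$ per round, which removes the coarser half of the scales.

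\subsection*{Why Reality cannot do better}

The usual chaining bound charges $U\sqrt N$ for every scale, because at scale $2^{-k}$ a Hilbert ball may look $U^24^k$-dimensional. But it cannot look like this at all scales along the same data sequence. For data known in advance this is a familiar property of ellipsoids (\cite{talagrand}, \S2.5). We prove an on-line version, in which scale $k$ is charged $q_kU\sqrt N$ with $\sum_kq_k^2=O(1)$. We then split the link into smooth pieces. Chaining handles the scales at which a piece is non-linear, and a Gaussian perturbation of $f$ handles all the finer scales at once.

\section{Describing a Hilbert ball on-line}\label{sec:ball}

In this section $x_1,\dots,x_N$ lie in the unit ball of a finite-dimensional Hilbert space $\HHH$, and all constants are absolute.

\subsection*{Splitting the data into scales}

Let $j_0$ be the largest integer with $2^{-j_0}\ge U$. At each scale we use a form of on-line principal component analysis, as in \cite{bgkl,kl}. The important point for us is the bound on the sum over scales in (\ref{eq:split}).

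\begin{lemma}\label{lem:split}
There are vectors $x_n^j$, $j\ge j_0$, of norm at most $1$ and depending only on $x_1,\dots,x_n$ (and $N,U$), with the following properties. We have $x_n^{j_0}=0$, and $x_n^j=x_n$ for $j>K$. If $z_n^j:=x_n^j-x_n^{j-1}$, the operators $A_j:g\in\HHH\mapsto(\langle g,z_n^j\rangle)_{n=1}^N\in\R^N$ and their ranks $\rho_j$ satisfy
\begin{equation}\label{eq:split}
\|A_j\|\le5\cdot2^{-j}\frac{\sqrt N}{U},
\qquad
\sum_{j>j_0}4^{-j}\rho_j\le6U^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $M_n:=\sum_{i\le n}x_i\otimes x_i$ and fix a threshold $\theta\ge1$. We build subspaces $\{0\}=V_0\subseteq V_1\subseteq\cdots$, writing $P_n$ for the projection onto $V_n^\perp$. At round $n$ put $r_n:=P_{n-1}x_n$ and diagonalize
\[
P_{n-1}M_nP_{n-1}=P_{n-1}M_{n-1}P_{n-1}+r_n\otimes r_n .
\]
Obtain $V_n$ by adjoining to $V_{n-1}$ the eigenvectors with eigenvalue at least $\theta$. Deleting these eigencomponents leaves $P_nM_nP_n$, which therefore has norm less than $\theta$.

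Let $u_1,\dots,u_d$ be all the adjoined unit eigenvectors in order of appearance, $n_1\le\dots\le n_d$ their rounds, and $\nu_1,\dots,\nu_d$ their eigenvalues. The $u_i$ are orthonormal, $\theta\le\nu_i\le\theta+1$, and summing over $n$ gives
\begin{equation}\label{eq:residual}
\sum_{n=1}^Nr_n\otimes r_n=\sum_{i=1}^d\nu_i\,u_i\otimes u_i+P_NM_NP_N .
\end{equation}
The summands on the right act on orthogonal subspaces, so this operator has norm at most $2\theta$.

To bound $d$, consider the $N\times d$ matrices $X_{ni}:=\langle x_n,u_i\rangle$ and $Y_{ni}:=\langle r_n,u_i\rangle$. By (\ref{eq:residual}), $Y^{\top}Y=\mathrm{diag}(\nu_i)$. Also $Y_{ni}=X_{ni}$ for $n\le n_i$, and $Y_{ni}=0$ for $n>n_i$. Hence $(Y^{\top}X)_{ii'}=(Y^{\top}Y)_{ii'}$ whenever $i\le i'$, and $Y^{\top}X$ is triangular with diagonal $(\nu_i)$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\det(Y^{\top}X)^2\le\det(Y^{\top}Y)\det(X^{\top}X)$. Therefore
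\[
\theta^d\le\nu_1\cdots\nu_d\le\det(X^{\top}X)\le\mu_1\cdots\mu_d,
\]
where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $M_N$. The last inequality holds because $X^{\top}X$ is the compression of $M_N$ to $V_N$. The geometric means $\bar\mu_i:=(\mu_1\cdots\mu_i)^{1/i}$ do not increase, so $d\le\#\{i:\bar\mu_i\ge\theta\}$.

Put $\theta_j:=4^{-j}N/U^2$. For $j_0<j\le K$ we have $\theta_j\ge1$. Run the construction with $\theta=\theta_j$, put $x_n^j:=x_n-r_n$ (a projection of $x_n$), and call the final dimension $d_j$. Carleman's inequality $\sum_i\bar\mu_i\le\mathrm e\sum_i\mu_i$ yields
\[
\sum_{j_0<j\le K}\theta_jd_j\le\sum_i\sum_{j:\theta_j\le\bar\mu_i}\theta_j\le\frac43\sum_i\bar\mu_i\le\frac{4\mathrm e}{3}N .
\]
With $d_{j_0}:=0$, we have $\rho_j\le d_{j-1}+d_j$ for $j\le K$. Moreover $\rho_{K+1}\le N\le4^{K+1}U^2$, and the later ranks vanish. So $\sum_j4^{-j}\rho_j\le(\frac54\cdot\frac{4\mathrm e}3+1)U^2\le6U^2$.

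Finally, $\sum_n\langle g,x_n-x_n^j\rangle^2\le2\theta_j\|g\|^2$ for all $j\ge j_0$. This follows from (\ref{eq:residual}) for $j_0<j\le K$ and is trivial otherwise. Thus $\|A_j\|\le\sqrt{2\theta_{j-1}}+\sqrt{2\theta_j}\le5\sqrt{\theta_j}$.
\end{proof}

\subsection*{Messages}

Let $\eps=(\eps_1,\dots,\eps_N)$ be independent fair signs. A \emph{message} is a random element $w$, which may depend on all of $\eps$. It has \emph{cost} at most $h$ if, for some probability measure $\pi$, the Kullback--Leibler divergence of the law of $(\eps,w)$ from $\mathrm{law}(\eps)\times\pi$ is at most $h$. A discrete message has cost at most $\E\ln(1/\pi(w))$ for any weights $\pi$ summing to at most $1$. The next lemma is a standard change of measure (cf.\ \cite{russo}).

\begin{lemma}\label{lem:message}
Suppose $w$ has cost at most $h$ and each $v_n$ is a square-integrable function of $(w,\eps_1,\dots,\eps_{n-1})$. Then $\E\sum_n\eps_nv_n\le\bigl(2h\E\sum_nv_n^2\bigr)^{1/2}$.
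\end{lemma}

\begin{proof}
For $\eta>0$ let $W:=\eta\sum\eps_nv_n-\frac{\eta^2}2\sum v_n^2$. Under the product measure $\exp W$ has mean at most $1$, since $\cosh x\le\exp(x^2/2)$. By the Donsker--Varadhan inequality $\E W\le h$. Optimize over $\eta$.
\end{proof}

\subsection*{Coarse and fine scales}

Now let the $x_n$ be \emph{predictable}, meaning that $x_n$ is a function of $\eps_1,\dots,\eps_{n-1}$. Let $f\in\HHH$ be any function of $\eps$ with $\|f\|\le U$. For $g:\R\to\R$ and $k\ge0$ put
\[
\Lambda_k(g):=\E\sum_{n=1}^N\eps_n\,g(\langle f,x_n^k\rangle),
\qquad
\Lambda(g):=\E\sum_{n=1}^N\eps_n\,g(\langle f,x_n\rangle).
\]
These functionals are linear, and $\Lambda_k=\Lambda$ for $k>K$. Define $q_k>0$ by
\[
q_k^2:=\frac{1}{4^kU^2}\sum_{j_0<j\le k}(k-j+1)(1+\E\rho_j).
\]
By (\ref{eq:split}) and $\sum_{j>j_0}4^{-j}\le\frac43U^2$,
\begin{equation}\label{eq:q}
\sum_{k\ge0}q_k^2\le\Bigl(\frac43+6\Bigr)\sum_{m\ge0}(m+1)4^{-m}\le14 .
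\end{equation}

\begin{lemma}\label{lem:coarse}
Let $0\le a\le b$ be integers, and let $g$ be $B$-Lipschitz with $|g|\le B2^{-a}$. Then
\[
\Lambda_b(g)\le CBU\sqrt N\sum_{k=a}^bq_k .
\]
\end{lemma}

\begin{proof}
Apply the Gram--Schmidt process to $z_1^j,z_2^j,\dots$, skipping dependent vectors. This identifies their span with $\R^{\rho_j}$ in such a way that the coordinates of $z_n^j$, padded with zeros, are predictable.

For each $k\ge a$ form a message $w_k$. For every $j$ with $j_0<j\le\min(k,b)$, it contains $\rho_j$ and a point $f_{j,k}\in\R^{\rho_j}$ within $4^{j-k}U$ of the projection of $f$ onto this span. The point is taken from a fixed net, of size at most $(3\cdot4^{k-j})^{\rho_j}$, of the ball of radius $U$. Using the weights $\prod_j2^{-\rho_j-1}(3\cdot4^{k-j})^{-\rho_j}$, we see that the cost of $w_k$ is at most
\[
h_k:=2\sum_{j_0<j\le\min(k,b)}(k-j+1)(1+\E\rho_j)
\le\begin{cases}2\cdot4^kU^2q_k^2&\text{if $k\le b$}\\ 2(k-b+1)4^bU^2q_b^2&\text{if $k>b$.}\end{cases}
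\]
The pair $(w_{k-1},w_k)$ costs at most $2h_k$.

The number $\tau_n^k:=\sum_{j_0<j\le\min(k,b)}\langle f_{j,k},z_n^j\rangle$ is a function of $(w_k,\eps_1,\dots,\eps_{n-1})$. By (\ref{eq:split}), the Euclidean distance between $(\tau_n^k)_n$ and $(\langle f,x_n^b\rangle)_n$ is at most
\[
\sum_{j_0<j\le k}4^{j-k}U\|A_j\|+\sum_{j>k}U\|A_j\|\le15\cdot2^{-k}\sqrt N .
\]
Hence
\[
g(\langle f,x_n^b\rangle)=g(\tau_n^a)+\sum_{k>a}\bigl(g(\tau_n^k)-g(\tau_n^{k-1})\bigr),
\]
and the term with index $k\ge a$, as a vector in $\R^N$, has norm at most $45B2^{-k}\sqrt N$. Applying Lemma \ref{lem:message} to each term gives $\Lambda_b(g)\le CB\sqrt N\sum_{k\ge a}2^{-k}\sqrt{h_k}$. In the last sum, a term with $k\le b$ is at most $\sqrt2\,Uq_k$, and the remaining terms total at most $CUq_b$.
\end{proof}

Let $T_lg$ be the convolution of $g$ with the normal distribution $\mathcal N(0,4^{-l})$. Such smoothing can be realized by perturbing $f$, as is done in PAC-Bayesian margin bounds \cite{lst}. Take a standard Gaussian vector $Z$ in $\HHH$ and a standard Gaussian number $Z'$, independent of each other and of $\eps$. For $\|x\|\le1$ put
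\[
\zeta(x):=\tfrac12\langle Z,x\rangle+\sqrt{1-\|x\|^2/4}\;Z' .
\]
Each $\zeta(x)$ is standard Gaussian, and $\E(\zeta(x)-\zeta(x'))^2\le\|x-x'\|^2$. The perturbed value $\langle f,x\rangle+2^{-l}\zeta(x)$ is a function of $x$ and the message
\begin{equation}\label{eq:gauss}
(f+2^{-l-1}Z,\;Z'),\qquad\text{whose cost is at most }2\cdot4^lU^2 .
\end{equation}
(Take for $\pi$ the law of $(2^{-l-1}Z,Z')$.)

\begin{lemma}\label{lem:fine}
If $G$ is $B$-Lipschitz, $l\ge0$, and $0\le i\le j$, then
\[
\Lambda_j(T_lG)-\Lambda_i(T_lG)\le CBU\sqrt N\Biggl(2^{l-i}+\Bigl(\sum_{i<k\le j}q_k^2\Bigr)^{1/2}\Biggr).
\]
\end{lemma}

\begin{proof}
The left-hand side is $\E\sum\eps_nv_n$, where
\[
v_n:=G\bigl(\langle f,x_n^j\rangle+2^{-l}\zeta(x_n^j)\bigr)-G\bigl(\langle f,x_n^i\rangle+2^{-l}\zeta(x_n^i)\bigr).
\]
With $A:=\sum_{i<k\le j}A_k$, we have $\E\sum v_n^2\le B^2\E\bigl(\|Af\|^2+4^{-l}\operatorname{tr}A^{\top}A\bigr)$. By (\ref{eq:split}), $\|Af\|\le5\cdot2^{-i}\sqrt N$ and
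\[
\operatorname{tr}A^{\top}A\le2\sum_{i<k\le k'\le j}\rho_k\|A_k\|\,\|A_{k'}\|\le\frac{100N}{U^2}\sum_{i<k\le j}4^{-k}\rho_k .
\]
The last expression has mean at most $100N\sum_{i<k\le j}q_k^2$. Now apply Lemma \ref{lem:message} with the message (\ref{eq:gauss}).
\end{proof}

\section{Proof of Theorems \ref{thm:tame} and \ref{thm:general}}\label{sec:proof}

\subsection*{Smooth pieces of the link}

For $0\le i\le l$ put $g_{i,l}:=T_l\phi-T_i\phi$.

\begin{lemma}\label{lem:pieces}
If $i<l$, then $g_{i,l}=T_{l+1}G$ for a $C\Omega_{i,l}$-Lipschitz function $G$. In particular, $g_{i,l}$ is $C\Omega_{i,l}$-Lipschitz. Moreover, $|g_{i,i+1}|\le C2^{-i}\Omega_{i,i+1}$.
\end{lemma}

\begin{proof}
Up to sign, $\Delta(t,a,b)$ is the increment of $(r,r')\mapsto\phi(t+r+r')$ over the rectangle $[-|a|,|a|]\times[-|b|,|b|]$. Subdividing the rectangle gives, for all $t,a,b$,
\begin{equation}\label{eq:subdivide}
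|\Delta(t,a,b)|\le(1+2^i|a|)(1+2^l|b|)\,2^{-l}\Omega_{i,l}.
\end{equation}
Let $h^2:=4^{-l}-4^{-l-1}$ and $\sigma^2:=4^{-i}-4^{-l}$, and let $Z_1,Z_2$ be independent standard Gaussian numbers. The function $G(t):=\E\bigl(\phi(t+hZ_1)-\phi(t+hZ_1+\sigma Z_2)\bigr)$ satisfies $T_{l+1}G=g_{i,l}$. Gaussian integration by parts and the symmetry of $Z_1$ give
\[
G'(t)=-\frac1{2h}\E\Bigl(Z_1\,\Delta\bigl(t+\sigma Z_2/2,\ \sigma Z_2/2,\ hZ_1\bigr)\Bigr),
\]
so $|G'|\le C\Omega_{i,l}$ by (\ref{eq:subdivide}). Also $g_{i,l}=T_lG_0$, where $G_0(t):=-\frac12\E\Delta(t,\sigma Z_2/2,\sigma Z_2/2)$. For $l=i+1$, (\ref{eq:subdivide}) gives $|G_0|\le C2^{-i}\Omega_{i,i+1}$.
\end{proof}

\subsection*{Proof: Part I}

We first reduce all the upper bounds to bounds on $\Lambda(g_{k_*,K})$. Our potential is an offset Rademacher complexity \cite{rs}, used as a relaxation in the sense of \cite{rss}. As in defensive forecasting \cite{vovk}, the decision is found by the intermediate value theorem.

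For a bounded function $F$ on the ball $\{f\in\FFF:\|f\|\le U\}$ define
\[
\Psi_m(F):=\sup\E\sup_{\|f\|\le U}\Biggl(F(f)+\sum_{i=1}^m\bigl(\eps_i\delta_i(f)-\kappa\delta_i^2(f)\bigr)\Biggr),
\quad
\delta_i(f):=\phi(f(x_i))-e_i,
\]
where the outer supremum is over predictable $x_i\in\mathbf X$ and $e_i\in J$. The functional $\Psi_m$ is monotone, convex, and $1$-Lipschitz in the uniform norm. Fixing the first pair $(x_1,e_1)=(x,e)$ shows that, for $\delta(f):=\phi(f(x))-e$,
\begin{equation}\label{eq:recursion}
\tfrac12\Psi_{m-1}(F+\delta-\kappa\delta^2)+\tfrac12\Psi_{m-1}(F-\delta-\kappa\delta^2)\le\Psi_m(F).
\end{equation}

At round $n$ of the actual game put $\delta^e(f):=\phi(f(x_n))-e$ and
\begin{equation}\label{eq:S}
S_n(e):=\Psi_{N-n}\bigl(F_{n-1}+\delta^e-\kappa(\delta^e)^2\bigr)-\Psi_{N-n}\bigl(F_{n-1}-\delta^e-\kappa(\delta^e)^2\bigr).
\end{equation}
This function is continuous. By monotonicity it is nonnegative at the left end of $J$ and nonpositive at the right end. Decision Maker takes a root $e$ and plays $\gamma(e)$. By (\ref{eq:taylor}) and $|p(e)-y_n|\le1$, the new regret $F_n$ is at most a convex combination of the two arguments of $\Psi_{N-n}$ in (\ref{eq:S}). The values of $\Psi_{N-n}$ at these arguments are equal, so convexity and (\ref{eq:recursion}) give $\Psi_{N-n}(F_n)\le\Psi_{N-n+1}(F_{n-1})$. Thus $F_N(f)\le\Psi_N(0)$ whenever $\|f\|\le U$.

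To bound $\Psi_N(0)$, fix predictable $x_n$ and $e_n$, and identify $x_n$ with $\mathbf K_{x_n}$. The finitely many possible values of these vectors span a finite-dimensional space $\HHH$, in which the inner supremum is attained at some $f=f(\eps)$. We are now in the setting of \S\ref{sec:ball}. Write $\delta_n:=\delta_n(f)$ and $V^2:=\E\sum\delta_n^2$. The quantity to be bounded is
\[
\E\sum_n\eps_n\delta_n-\kappa V^2
=\Lambda(\phi-T_K\phi)+\Lambda(g_{k_*,K})+\Bigl(\E\sum_n\eps_nv_n-\kappa V^2\Bigr),
\]
where $v_n:=\phi\bigl(\langle f,x_n\rangle+2^{-k_*}\zeta(x_n)\bigr)-e_n$.

The first term is at most $NL2^{-K}\le2LU\sqrt N$. For the third, note that $(\E\sum v_n^2)^{1/2}\le V+L2^{-k_*}\sqrt N$. By Lemma \ref{lem:message} and (\ref{eq:gauss}), the third term is at most
\[
2^{k_*+1}UV-\kappa V^2+2LU\sqrt N .
\]
On a flat arc $k_*=0$ and $V\le|J|\sqrt N$. On a curved arc $2^{k_*+1}UV-\kappa V^2\le4^{k_*}U^2/\kappa\le2U\sqrt N/\kappa$. In both cases
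\begin{equation}\label{eq:reduction}
\E\sum_n\eps_n\delta_n-\kappa V^2\le CU\sqrt N+\Lambda(g_{k_*,K}).
\end{equation}

\subsection*{Proof: Part II}

We now bound $\Lambda(g_{k_*,K})$ in three ways; by (\ref{eq:reduction}), this proves the three upper bounds. We may assume $k_*<K$.

Let $k_*\le i<l\le K$, and let $B$ be an upper bound for $\Omega_{i,l}$ and for all $\Omega_{k,k+1}$ with $i\le k<l$. By Lemma \ref{lem:pieces}, $g_{i,l}$ is $CB$-Lipschitz and $|g_{i,l}|\le\sum_{i\le k<l}|g_{k,k+1}|\le CB2^{-i}$. Apply Lemma \ref{lem:coarse} to $\Lambda_l(g_{i,l})$, and apply Lemma \ref{lem:fine} and (\ref{eq:q}) to $\Lambda_{K+1}(g_{i,l})-\Lambda_l(g_{i,l})$. This gives
\begin{equation}\label{eq:block}
\Lambda(g_{i,l})\le CBU\sqrt N\Bigl(1+\sum_{k=i}^lq_k\Bigr).
\end{equation}
Summing (\ref{eq:block}) over the intervals $[k,k+1]$ proves the last statement of Theorem \ref{thm:general}.

For Theorem \ref{thm:tame}, put $i_r:=\min(k_*+2^r-1,K)$ and use the intervals $[i_r,i_{r+1}]$ for those $r\ge0$ with $i_r<K$. By (\ref{eq:integral}) we can take $B=4\omega_{i_r}$. The $r$th interval contains at most $2^{r+1}$ integers, so the Cauchy--Schwarz inequality and (\ref{eq:q}) give
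\begin{align*}
\sum_r\omega_{i_r}\Bigl(1+\sum_{k=i_r}^{i_{r+1}}q_k\Bigr)
&\le\sum_r2^{r/2}\omega_{i_r}\Biggl(2^{-r/2}+\Bigl(2\sum_{k=i_r}^{i_{r+1}}q_k^2\Bigr)^{1/2}\Biggr)\\
&\le C\Bigl(\sum_r2^r\omega_{i_r}^2\Bigr)^{1/2}
\le C\Bigl(\sum_{k=k_*}^K\omega_k^2\Bigr)^{1/2}.
\end{align*}
The last step uses $2^{r-1}\omega_{i_r}^2\le\sum_{i_{r-1}<k\le i_r}\omega_k^2$ for $r\ge1$. This proves the upper bound in Theorem \ref{thm:tame}.

For the bound in terms of $Q$ we use bisection, as in the Rademacher--Menshov inequality. Put $m:=\lceil\log_2(K+2)\rceil$ and $X(i,j):=\Lambda_{j+m}(g_{i,j})$, so that $X(k_*,K)=\Lambda(g_{k_*,K})$. For $i<l<j$, Lemmas \ref{lem:fine} and \ref{lem:pieces} give
\begin{align*}
X(i,j)-X(i,l)-X(l,j)&=\Lambda_{j+m}(g_{i,l})-\Lambda_{l+m}(g_{i,l})\\
&\le C\Omega_{i,l}U\sqrt N\Biggl(2^{-m}+\Bigl(\sum_{l<k\le j}q_{k+m}^2\Bigr)^{1/2}\Biggr).
\end{align*}
Starting from $[k_*,K]$, split every interval $[i,j]$ of length more than $1$ at $l:=\lfloor(i+j)/2\rfloor$. After at most $m$ generations only unit intervals remain.

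The intervals split in one generation do not overlap, and there are at most $K\le2^m$ of them. Over these intervals $\sum\Omega_{i,l}^2\le Q^2$. By the Cauchy--Schwarz inequality and (\ref{eq:q}), each generation therefore contributes at most $CQU\sqrt N$. For the unit intervals, Lemmas \ref{lem:coarse} and \ref{lem:pieces} give
\[
\sum_{k_*\le k<K}X(k,k+1)\le CU\sqrt N\sum_{r=0}^{m+1}\ \sum_{k_*\le k<K}\Omega_{k,k+1}\,q_{k+r}\le CmQU\sqrt N .
\]
Altogether $\Lambda(g_{k_*,K})\le CmQU\sqrt N$, as required.

\subsection*{Proof: Part III}

We turn to the lower bounds. Let $\mathbf X$ be the unit ball of $\ell_2$, let $f(x)=\langle f,x\rangle$, and fix a unit vector $v_0$. It suffices to exhibit a randomized strategy for Reality and a random $f$ with $\|f\|\le U$ for which $\E F_N(f)$ is large.

Each round will have a non-random \emph{base point} $t$, and $y_n$ will be $1$ with probability $p_n:=p(\phi(t))$, independently of the past. No decision has smaller expected loss than $\gamma(\phi(t))$. By (\ref{eq:taylor}), the round therefore contributes to $\E F_N(f)$ at least
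\begin{equation}\label{eq:round}
\E\bigl((p_n-y_n)\delta_n-\kappa'\delta_n^2\bigr),
\qquad\delta_n:=\phi(f(x_n))-\phi(t).
\end{equation}

\medskip\noindent\emph{A baseline.}
Choose $t\in[-1,1]$ with $\phi'(t)\ne0$ as the base point of all rounds. Let $v_0,\dots,v_N$ be orthonormal, and let $b:=c_0U/\sqrt N$ for a small constant $c_0\le1/4$. Put
\[
x_n:=\frac t6v_0+\frac12v_n,\qquad f:=6v_0+2b\sum_{n=1}^N\xi_nv_n,
\]
where $\xi_n$ is the sign of $(p_n-y_n)\phi'(t)$. Then $\|f\|\le U$ and $f(x_n)=t+\xi_nb$. Since $b\le c_0$, for small $c_0$ the quantity (\ref{eq:round}) is at least
\[
p_n(1-p_n)|\phi(t+b)-\phi(t-b)|-\kappa'L^2b^2\ge cb .
\]
Hence
\begin{equation}\label{eq:baseline}
R_N(U)\ge cU\sqrt N .
\end{equation}

\medskip\noindent\emph{Reality's strategy.}
Suppose $Q>0$, and let $k_0<\dots<k_r$ attain it. Put
\[
s_j:=2^{-k_j},\qquad d_j:=\lfloor U^2/64\rfloor\,4^{k_j}\qquad(0\le j\le r),
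\]
\[
\Omega_j:=\Omega_{k_{j-1},k_j},\qquad m_j:=\left\lceil\frac{N\Omega_j^2}{Q^2d_j}\right\rceil\qquad(1\le j\le r).
\]
Choose $|t_j|\le3$, $|a_j|\le s_{j-1}$, and $|b_j|\le s_j$ so that $\Delta_j:=\Delta(t_j,a_j,b_j)$ satisfies $|\Delta_j|=s_j\Omega_j$. This is possible because these mixed differences vanish for $|t|>3$.

Reality plays the phases $j=r,r-1,\dots,1$ in this order. At the start of phase $j$ she holds $d_j$ orthonormal vectors orthogonal to $v_0$; for $j=r$ they are arbitrary. She divides them into $d_{j-1}$ groups of size $2h$, where $2h=(s_{j-1}/s_j)^2$, and divides each group into halves $I$ and $I'$. For each group and each $v\in I'$ she presents the datum
\[
x:=\frac{t_j}6v_0+\frac{a_j}{4s_jh}\sum_{u\in I}u+\frac{b_j}{4s_j}v
\]
on $m_j$ consecutive rounds, with base point $t_j$. Note that $\|x\|^2\le\frac14+\frac18+\frac1{16}<1$. Let $W_v$ be the sum of $p_n-y_n$ over these rounds, and let $\xi_v\in\{-1,1\}$ be the sign of $\Delta_jW_v$, taken to be $1$ at zero. At the end of the phase she replaces each group by the unit vector
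\begin{equation}\label{eq:merge}
\frac1{\sqrt{2h}}\Bigl(\sum_{u\in I}u+\sum_{v\in I'}\xi_vv\Bigr).
\end{equation}

Since $d_r\le N/64$, the phases take $\sum_jd_jm_j/2\le N/2+\sum_jd_j/2\le N$ rounds. The remaining rounds use the datum $0$ and the base point $0$, for which (\ref{eq:round}) vanishes.

\medskip\noindent\emph{The decision rule.}
After phase $1$ Reality holds $d_0$ vectors. Let $\bar v$ be their sum and put $f:=6v_0\pm4s_0\bar v$, with an independent fair sign. Then $\|f\|^2\le36+U^2/4\le U^2$.

By (\ref{eq:merge}) and induction on $j$, $f-6v_0$ is a combination, with coefficients $\pm4s_j$, of the vectors held at the start of phase $j$. Within a group the coefficients are $4s_j\eta$ for $u\in I$ and $4s_j\eta\xi_v$ for $v\in I'$, where $\eta$ is a sign depending on the group. Reversing the final fair sign reverses $\eta$, so $\eta$ is fair conditionally on all the observations.

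For the datum attached to $v$ we have $f(x)=t_j+\eta a_j+\eta\xi_vb_j$. Hence the conditional mean of $\phi(f(x))$ given the observations is $\xi_v\Delta_j/4$ plus a non-random number. Since $\E W_v=0$, the linear terms in (\ref{eq:round}) for these $m_j$ rounds add up to
\[
\tfrac14|\Delta_j|\E|W_v|\ge cs_j\Omega_j\sqrt{m_j}.
\]
Here we used $\E|W_v|\ge(\E W_v^2)^{3/2}(\E W_v^4)^{-1/2}$ for $m_j\ge1$, and the fact that $p(e)$ is bounded away from $0$ and $1$. Summing over the $d_j/2$ vectors $v$ and over the phases, the linear terms total at least
\[
c\sum_{j=1}^rd_js_j\Omega_j\cdot\frac{\Omega_j}{Q}\sqrt{\frac N{d_j}}\ge cQU\sqrt N,
\]
because $s_j^2d_j\ge U^2/128$.

The quadratic terms vanish on a flat arc. On a curved arc $|\delta_n|\le2Ls_0$ and $s_0^2\le2^{-K}\le2U/\sqrt N$, so they cost at most $CU\sqrt N$. Thus $R_N(U)\ge(cQ-C)U\sqrt N$. A convex combination of this inequality and (\ref{eq:baseline}) gives the lower bound in Theorem \ref{thm:general}.

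\medskip\noindent\emph{Tame links.}
By compactness, there is $M$ such that on every sufficiently short interval one of the functions $\chi(t):=\pm\phi(t)+Mt^2$ is convex. Let $s:=2^{-k}$ be small, and let $t',t''$ be points of differentiability with $|t'-t''|\le s$ and midpoint $t$. Choose $\chi$ convex on $[t-2s,t+2s]$. Since $\chi'$ is monotone there, the formula in (\ref{eq:integral}) shows that the mixed difference of $\chi$ at $(t,s,s/2)$ is at least $s|\chi'(t')-\chi'(t'')|$. Removing the quadratic term, we get $|\Delta(t,s,s/2)|\ge s|\phi'(t')-\phi'(t'')|-6Ms^2$. Hence $\Omega_{k,k+1}\ge2\omega_k-12M2^{-k}$ for all large $k$. Since $\omega_k\le2L$ for every $k$,
\[
Q\ge\Bigl(\sum_{k_*\le k<K}\Omega_{k,k+1}^2\Bigr)^{1/2}\ge\Bigl(\sum_{k=k_*}^K\omega_k^2\Bigr)^{1/2}-C .
\]
The lower bound in Theorem \ref{thm:tame} now follows from that in Theorem \ref{thm:general}. \qed

\subsection*{Proof of the corollaries}

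\begin{lemma}\label{lem:adapt}
A link is admissible if and only if $R_N(U)\le CU\sqrt N$ for all $8\le U\le\sqrt N$.
\end{lemma}

\begin{proof}
Necessity is immediate. For sufficiency, first note that the strategies may be assumed to have bounded losses in all our applications: the strategies of Part I play on the arc. For a general strategy we argue as follows. Let $e_-$ and $e_+$ be the ends of $J$. By the optimality of the decisions $\gamma(e)$, a decision with exposure $e$ loses at least $\bar\beta(e)+ye$, where $\bar\beta$ is the extension of $\beta$ to $\R$ by its tangent lines at $e_\pm$. Consider the $N$-round game, with payoff $\sup_{\|f\|\le U}F_N(f)$, in which Decision Maker chooses any $e\in\R$ and loses $\bar\beta(e)+ye$. Its value is at most $R_N(U)$. In the backward induction for this game he minimizes $\max(\bar\beta(e)+W_0,\ \bar\beta(e)+e+W_1)$, where $W_y$ is the value of the position after observing $y$, not counting his current loss. The first expression decreases in $e$ and the second increases, so the minimum is at $e=W_0-W_1$. This point lies in $J$, since every benchmark rule has its exposure in $J$. Hence regret $R_N(U)$ is attained by a strategy that plays on the arc.

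Now divide time into epochs of lengths $N'=64,128,\dots$. In each epoch start afresh such strategies for horizon $N'$ and radii $2^j\in[8,\sqrt{N'}]$. Average their exposures by exponential weights, with learning rate $\eta:=1/\sqrt{N'}$ and initial weights $\pi_j\ge2^{-j}$. The loss is convex and bounded as a function of $e\in J$. So, throughout the epoch, the regret to the $j$th strategy is at most $\ln(1/\pi_j)/\eta+C\eta N'\le Cj\sqrt{N'}$ (see \cite{cbl}, Chapter 2).

If $\|f\|\le\sqrt{N'}/2$, the smallest radius that is at least $\|f\|$ gives regret at most $C(\|f\|+1)\sqrt{N'}$ at the end of the epoch. The same bound holds at earlier moments, because against a decision on the arc Reality can always choose $y$ so that the regret to a given $f$ does not decrease. (The two losses $\beta(e)$ and $\beta(e)+e$ are monotone in opposite directions.) For larger $\|f\|$ the bound is trivial, since the losses are bounded. Summing over the epochs that meet the first $N$ rounds completes the proof.
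\end{proof}

Lemma \ref{lem:adapt} and Theorem \ref{thm:tame} show that $\sup_K\sum_{k=k_*}^K\omega_k^2<\infty$ is sufficient for admissibility, and necessary for tame links. Since $\omega$ is monotone, this condition is equivalent to $\int_0^1\omega^2(s)\D s/s<\infty$ when $k_*=0$, and to $\omega_k^2=O(1/k)$ when $k_*=\lceil K/2\rceil$.

It remains to prove the last claim of Corollary \ref{cor:flat}. If a link is admissible on a flat arc, then $Q$ is bounded uniformly in $K$ by Theorem \ref{thm:general}. This forces $\sup_{l>i}\Omega_{i,l}\to0$ as $i\to\infty$, for otherwise infinitely many disjoint intervals $[i,l]$ would have $\Omega_{i,l}\ge c$. By Lemma \ref{lem:pieces}, the continuous functions $(T_k\phi)'$ converge uniformly. Since also $T_k\phi\to\phi$, the link is continuously differentiable. \qed

\section{The algorithm}\label{sec:algorithm}

The strategy constructed in Part I achieves all the upper bounds of Theorems \ref{thm:tame} and \ref{thm:general} simultaneously.

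\begin{tabbing}
\qquad\=\qquad\=\kill
\textbf{Parameters:} arc, link $\phi$, RKHS $\FFF$, horizon $N$, radius $U$\\
\>FOR $n=1,\dots,N$:\\
\>\>Receive $x_n$.\\
\>\>Find a root $e_n\in J$ of the function $S_n$ in (\ref{eq:S}).\\
\>\>Output $\gamma(e_n)$.\\
\>\>Receive $y_n$ and update the regret function $F_n$.\\
\>END FOR.
\end{tabbing}

For admissible links, the proof of Lemma \ref{lem:adapt} removes the parameters $N$ and $U$. Evaluating $S_n$ involves a supremum over predictable sequences, and we make no claim of computational efficiency.

\section{Directions of further research}\label{sec:further}

\subsection*{Links that are not tame}

Theorem \ref{thm:general} leaves a factor of $\ln(K+2)=O(\ln\ln N)$, so we do not have an exact criterion of admissibility for all links. Boundedness of $Q$ is necessary; we do not know whether it is sufficient.

\subsection*{Degenerate arcs}

We assumed that $p(e)$ stays inside $(0,1)$. This excludes, for example, a corner of the link at the decision $0$ of the square loss game. The observations used in our lower bound would have no variance there, and such corners may be cheaper.

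\subsection*{Efficiency}

The algorithm of \cite{vovk} needs only kernel evaluations and the solution of one scalar equation per round. It would be interesting to know which admissible links allow a comparably simple strategy.

\end{document}
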